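\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}

\title{Block Schwarz methods for positive definite Toeplitz sequences: a symbol for the small outliers and a characterization of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of generalized locally Toeplitz (GLT) sequences describes the spectrum of a Schwarz preconditioned matrix up to $o(n)$ outliers. It cannot tell whether the convergence rate is independent of the size $n$. We analyze the small outliers for all Hermitian positive definite block Toeplitz sequences $\{T_n(f)\}_n$, with $f$ merely integrable. Let $K_m(z)$ be the Christoffel--Darboux kernel of $f$ on the diagonal. For any cover of the unknowns by intervals, we bound every eigenvalue of the additive Schwarz preconditioned matrix, from below and from above, by samples of two quotients $K_L^{-1}K_m$ on uniform grids just inside the unit circle. The constants depend neither on $f$ nor on the block size. For a fixed decomposition with overlaps proportional to $n$, we deduce that the additive method has bounded condition number, and the multiplicative method contracts uniformly in energy, if and only if $K_{2n}(z)\le\Delta K_n(z)$ for some $\Delta$, all $n$ and all $|z|\le1$. When this condition fails, the number of eigenvalues near zero is unbounded, so that no coarse space of bounded dimension restores optimality. For bounded piecewise monotone scalar symbols, the condition holds exactly when $f$ is a doubling weight. A directional form of the criterion covers multilevel block Toeplitz matrices on boxes.
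\end{abstract}

\section{Introduction}

Differential, fractional and convolution equations with constant coefficients, discretized on uniform grids, lead to Toeplitz matrices $A_n=T_n(f)$. High-order elements produce matrix-valued symbols $f$, and several space variables produce multilevel structures \cite{GLTbook}. These matrices may be dense, and they are ill-conditioned when $f$ has zeros. A solver is called optimal if its convergence rate is bounded independently of $n$.

Schwarz methods solve such systems by combining solutions on overlapping subdomains. Their optimality is usually proved by constructing a stable decomposition in a Sobolev norm equivalent to the energy; see \cite{TW} for elliptic problems and \cite{ST} for boundary integral equations. This gives sufficient conditions for particular classes of operators. It does not say for which symbols the methods are optimal.

The GLT theory applies to general symbols. Rifqui, Ratnani and Serra-Capizzano \cite{partI} computed the GLT symbols of the additive, multiplicative and restricted Schwarz preconditioners. Nonoverlapping blocks are treated in \cite{GLH}, multilevel matrices in \cite{GRS}, and the preconditioned sequences in \cite{partII}. For a symbol that is invertible almost everywhere, the limit distribution of the preconditioned sequence depends only on the subdomains. However, a limit distribution ignores $o(n)$ eigenvalues. Both \cite{partI} and \cite{partII} warn that outliers approaching zero can spoil the preconditioner, and \cite{partII} singles out their number and size as a further, often difficult, problem. This is the problem studied here.

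Two other lines of work are close to ours. For a scalar symbol and two blocks \emph{without} overlap, optimality amounts to boundedness of the Riesz projection in $L^2(f)$. It is therefore decided by the theorems of Helson--Szeg\H{o} \cite{HS} and Hunt--Muckenhoupt--Wheeden \cite{HMW}. We know of no corresponding characterization for overlaps proportional to $n$. Local Fourier analysis \cite{Brandt,BHM} predicts convergence by testing a method on Fourier modes, and the effect of the boundary requires a separate justification. We show that, for the optimality of Schwarz methods, a test on \emph{damped} modes is conclusive for every positive definite block Toeplitz sequence, boundaries included. This is analogous to the frequency-domain tests for observability in control theory \cite{BZ,Miller}, whose proofs also rest on Parseval's identity. The cutoff function used there is replaced here by two extensions of minimal energy, and this is why no regularity of $f$ is needed.

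\subsubsection*{Main Contributions}

Let $f$ be integrable and $s\times s$ matrix-valued, with all $T_n(f)$ Hermitian positive definite (HPD). Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the additive Schwarz preconditioned matrix, with exact local solves. Put
\[
K_m(z)=\sum_{i,j=0}^{m-1}\bar z^{\,i}\,\bigl(T_m(f)^{-1}\bigr)_{ij}\,z^j\in\C^{s\times s}.
\]
Let $\gamma_j(m,L;N)$ be the $j$-th smallest of all the eigenvalues of $K_L(z)^{-1}K_m(z)$ at the $N$ points $z^N=1/2$, with $\gamma_j=1$ for $j>Ns$.

\begin{itemize}
\item For any $\nu$ intervals with overlap $o\ge0$ and at most $H$ points each, any $1\le N\le(n-H)/2$, and \emph{every} $j$,
\begin{equation}\label{eq:intro}
\tfrac1{400}\,\gamma_j(o+1,2n;n)\ \le\ \lambda_j\ \le\ 16\nu\,\gamma_j(H+N,n-N;N)
\end{equation}
(Theorem~\ref{thm:main}).

\item For a fixed decomposition with overlaps proportional to $n$, the single function $K_{4n}^{-1}K_{2n}$ determines the number and the size of the small eigenvalues, up to constant factors, fixed powers and bounded changes of scale (Theorem~\ref{thm:count}).

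\item In the same setting, the additive and multiplicative methods are optimal if and only if $K_{2n}\le\Delta K_n$ on the closed unit disk, with $\Delta$ independent of $n$. For two subdomains the criterion also covers the restricted methods. If it fails, unboundedly many eigenvalues approach zero along a subsequence (Theorems~\ref{thm:group} and~\ref{thm:crit}).

\item For bounded piecewise monotone scalar symbols, the criterion is equivalent to the doubling property of $f$ (Theorem~\ref{thm:neg}). It holds for $|\theta|^\alpha$ with any $\alpha>0$, and fails if one side of the zero is changed by a logarithmic factor.
\end{itemize}

Since the constants are independent of $s$, we also obtain a criterion for multilevel matrices on boxes (Corollary~\ref{cor:multi}).

\subsubsection*{Organization of the Work}

Section~\ref{sec:methods} defines the methods and recalls how their rates are related. Section~\ref{sec:tools} collects the tools. Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} makes the criterion explicit for several classes of symbols, and Section~\ref{sec:end} draws conclusions.

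\section{Iterative methods with block Schwarz preconditioners}\label{sec:methods}

Let $f:[-\pi,\pi]\to\C^{s\times s}$ be integrable, with Fourier coefficients $f_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-\ii k\theta}d\theta$. We call $f$ \emph{admissible} if
\[
A_n=T_n(f)=[f_{i-j}]_{i,j=0}^{n-1}
\]
is HPD for every $n$. For $s=1$ this means that $f\ge0$ a.e.\ and that $f$ is not zero a.e. Admissibility is assumed throughout.

Intervals of indices are written $[a,b)=\{a,\dots,b-1\}$. A \emph{cover} is a list $J_1,\dots,J_\nu$ of nonempty intervals, called subdomains, whose union is $[0,n)$. It has \emph{overlap} $o\in[0,n)$ if any $o+1$ consecutive indices of $[0,n)$ lie in a common subdomain. This is the case when neighboring subdomains share at least $o$ indices.

Let $R_i$ be the restriction to $J_i$, so that $R_iA_nR_i^T=A_{|J_i|}$. The matrix $\Pi_i=R_i^TA_{|J_i|}^{-1}R_iA_n$ is the $A_n$-orthogonal projection onto the vectors supported in $J_i$. With the names used in \cite{partI}, the \textbf{block additive Schwarz} preconditioner $P_n$ and the \textbf{block multiplicative Schwarz} iteration operator are given by
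\[
P_n^{-1}A_n=\sum_{i=1}^\nu\Pi_i,\qquad T_{\mathrm{BMS},n}=(I-\Pi_\nu)\cdots(I-\Pi_1).
\]
The \textbf{restricted} variants (see \cite{CS,partI}) use diagonal matrices $\chi_i$ with entries in $\{0,1\}$, supported in $J_i$, such that $\sum_i\chi_i=I$:
\[
T_{\mathrm{BRAS},n}=I-\sum_{i=1}^\nu\chi_i\Pi_i,\qquad T_{\mathrm{BRMS},n}=(I-\chi_\nu\Pi_\nu)\cdots(I-\chi_1\Pi_1).
\]
The eigenvalues $0<\lambda_1\le\dots\le\lambda_{ns}\le\nu$ of $P_n^{-1}A_n$ are called the \emph{eigenvalues of the cover}. The largest is at least $1$. Hence, for fixed $\nu$, the condition number is bounded exactly when $\lambda_1$ is bounded away from zero.

\begin{Definition}[\textbf{Fixed overlapping decomposition}]\label{def:geo}
A fixed overlapping decomposition consists of $\nu\ge2$ intervals $\Omega_i=[\alpha_i,\beta_i]$ with
\[
0=\alpha_1<\dots<\alpha_\nu,\qquad \beta_1<\dots<\beta_\nu=1,\qquad \alpha_{i+1}<\beta_i\quad(1\le i<\nu).
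\]
It induces the cover $\cJ_n$ formed by the nonempty sets $J_i=\{j\in[0,n):j/n\in\Omega_i\}$. We write $\lambda_j(n)$ for the eigenvalues of $\cJ_n$.
\end{Definition}

For such a decomposition there are $\delta\in(0,1)$ and $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:geo}
1\le\delta n\le|J_i|\le(1-\delta)n,\quad\text{and every interval $J\subset[0,n)$ with $|J|\le\delta n$ lies in some $J_i$.}
\end{equation}

Relations of the following kind are classical \cite{BPWX,GO,BM,EG}. We include the short proof.

\begin{lemma}\label{lem:rates}
For every cover,
\begin{equation}\label{eq:ms}
\bigl(1-\|T_{\mathrm{BMS},n}\|_{A_n}\bigr)^2\le\lambda_1\le\nu^2\bigl(1-\|T_{\mathrm{BMS},n}\|_{A_n}^2\bigr).
\end{equation}
If $\nu=2$ and neither subdomain is $[0,n)$, the spectral radii satisfy
\[
\rho(T_{\mathrm{BRAS},n})=1-\lambda_1,\qquad \rho(T_{\mathrm{BMS},n})=\rho(T_{\mathrm{BRMS},n})=(1-\lambda_1)^2.
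\]
\end{lemma}

\begin{proof}
All norms are energy norms, and $\lambda_1=\min_{\|u\|=1}\sum_i\|\Pi_iu\|^2$. Put $u_0=u$, $d_i=\Pi_iu_{i-1}$ and $u_i=u_{i-1}-d_i$. Then $\|u\|^2-\|u_\nu\|^2=\sum_i\|d_i\|^2$ and $\Pi_iu=\Pi_i(d_1+\dots+d_i)$, which gives the right inequality. The sum $u-u_i=(I-\Pi_i)(u-u_{i-1})+\Pi_iu$ is orthogonal. Hence $\|u-u_\nu\|^2\le\sum_i\|\Pi_iu\|^2$, which gives the left inequality.

Let $\nu=2$, $X=J_1\setminus J_2$ and $X'=J_2\setminus J_1$. The vector $(I-\Pi_1)u$ depends only on $u_{X'}$ and agrees with $u$ on $X'$. Write $Bu_{X'}$ for its restriction to $X$, and define $B'$ symmetrically. On vectors supported in $J_1\cap J_2$, the three iteration operators vanish and $I-P_n^{-1}A_n=-I$. Modulo these vectors, both $T_{\mathrm{BRAS},n}$ and $I-P_n^{-1}A_n$ act as
\[
(u_X,u_{X'})\mapsto(Bu_{X'},B'u_X).
\]
The spectrum of this map is therefore real, and it is symmetric about zero. Its spectral radius is thus $1-\lambda_1=\rho(B'B)^{1/2}$. Both multiplicative operators act as $(u_X,u_{X'})\mapsto(Bu_{X'},B'Bu_{X'})$, with spectral radius $\rho(B'B)$.
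\end{proof}

\section{Overview of the tools}\label{sec:tools}

\textbf{Local norms.} Let $A=[f_{i-j}]_{i,j\in\Z}$. For a finite interval $J$ and a $\C^s$-valued sequence $y$ defined at least on $J$, put
\begin{equation}\label{eq:dual}
\|y\|_J=\bigl(y_J^*A_{|J|}^{-1}y_J\bigr)^{1/2}=\max\{|u^*y|:\ \operatorname{supp}u\subset J,\ u^*Au=1\}.
\end{equation}
This is the energy norm of the local solution with right-hand side $y$. It increases with $J$, and it does not change when $y$ and $J$ are translated together.

With $y=A_nu$, the eigenvalues of a cover are the min--max values of the quotient
\begin{equation}\label{eq:ray}
\sum_{i=1}^\nu\|y\|_{J_i}^2\Big/\|y\|_{[0,n)}^2 .
\end{equation}
In particular, at most $r$ eigenvalues are smaller than $\eps$ if and only if this quotient is at least $\eps$ on a subspace of codimension at most $r$.

\begin{lemma}[Extension]\label{lem:ext}
For a finite interval $J$ there is a linear map $y_J\mapsto E_Jy$, with values in the sequences on $\Z$, such that $E_Jy=y$ on $J$ and $\|E_Jy\|_{J'}\le\|y\|_J$ for every finite interval $J'$.
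\end{lemma}

\begin{proof}
Extend $x=A_{|J|}^{-1}y_J$ by zero and put $E_Jy=Ax$. This agrees with $y$ on $J$. For finitely supported $u$ with $u^*Au=1$, the Cauchy--Schwarz inequality gives $|u^*Ax|\le(x^*Ax)^{1/2}=\|y\|_J$. Now use \eqref{eq:dual}.
\end{proof}

\begin{lemma}[Repeated splitting]\label{lem:split}
Cover an interval by $\nu\ge2$ subintervals, cover each of these by $\nu$ subintervals, and continue for $k$ generations in all. Suppose that each cover used has at most $r$ eigenvalues smaller than $\eps$. Then the cover formed by the $\nu^k$ intervals of the last generation has at most $\nu^kr$ eigenvalues smaller than $\eps^k$.
\end{lemma}

\begin{proof}
Fewer than $\nu^k$ intervals $J$ are split. For each of them, $r$ linear conditions on $y_J$ ensure $\eps\|y\|_J^2\le\sum_{J'}\|y\|_{J'}^2$, where $J'$ runs over the subintervals covering $J$. Impose all these conditions and chain the inequalities.
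\end{proof}

\textbf{Kernels.} For $z\in\C$ and $v\in\C^s$, the mode $x=(z^tv)_t$ satisfies
\begin{equation}\label{eq:mode}
\|x\|_{[t,t+m)}^2=|z|^{2t}\,v^*K_m(z)v\qquad(t\ge0),
\end{equation}
with $K_m$ as in the Introduction. Hence $0<f_0^{-1}=K_1\le K_2(z)\le K_3(z)\le\cdots$. For a $\C^s$-valued polynomial $p$ put $\|p\|_f^2=\frac1{2\pi}\int_{-\pi}^\pi p(e^{\ii\theta})^*f(\theta)p(e^{\ii\theta})\,d\theta$. Then \eqref{eq:dual} becomes the extremal property of the Christoffel--Darboux kernel \cite{Simon},
\begin{equation}\label{eq:CD}
v^*K_m(\bar z)v=\max\{|v^*p(z)|^2:\ \deg p<m,\ \|p\|_f=1\}.
\end{equation}

\begin{Definition}[\textbf{Samples and outlier symbol}]\label{def:symbol}
Let $1\le m\le L$, $N\ge1$ and $0<\omega\le1/2$. List the eigenvalues of the $N$ matrices $K_L(z)^{-1}K_m(z)$, $z^N=\omega$, in nondecreasing order, with multiplicities. These \emph{samples} lie in $(0,1]$. We denote the $j$-th by $\gamma_j^\omega(m,L;N)$ and set it equal to $1$ for $j>Ns$. The superscript is omitted when $\omega=1/2$. The \emph{outlier symbol} at scale $l$ is
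\[
\sigma_l(z)=K_{4l}(z)^{-1}K_{2l}(z),
\]
and its samples are the numbers $\gamma_j(2l,4l;l)$.
\end{Definition}

\textbf{Informal meaning.} A small sample indicates a damped mode which, used as a right-hand side, produces much less energy on a short interval than on a long one. Local solves barely detect such a residual. Our main point is that these modes account for all residuals that are hard to detect.

\begin{lemma}[Parseval's identity]\label{lem:pars}
The sequences with $Y_{t+N}=\omega Y_t$ for all $t\in\Z$ are exactly those of the form $Y_t=\sum_{z^N=\omega}z^tc_z$, and $c=(c_z)_z\mapsto Y_{[0,N)}$ is a linear bijection. For every $m\ge1$ and every interval $S\subset\Z$ with $N$ points,
\begin{equation}\label{eq:pars}
q_m(c):=\sum_{z^N=\omega}c_z^*K_m(z)c_z=\frac1N\sum_{t\in S}\omega^{-2t/N}\,\|Y\|_{[t,t+m)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the discrete Fourier expansion of the $N$-periodic sequence $\omega^{-t/N}Y_t$. For the second, write $(Y_{t+j})_{0\le j<m}=\sum_zz^t(z^jc_z)_{0\le j<m}$ and expand the squared norm. The average of $\omega^{-2t/N}(\bar zz')^t$ over $t\in S$ is $1$ if $z=z'$, and $0$ otherwise.
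\end{proof}

The first $Ns$ numbers $\gamma_j^\omega(m,L;N)$ are the min--max values of $q_m/q_L$.

\section{One-level block Toeplitz sequences}\label{sec:main}

We begin with an estimate at a fixed size. The number of subdomains and the overlap are arbitrary.

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and let $\lambda_j$ be the eigenvalues of a cover of $[0,n)$ by $\nu$ intervals. Let $\gamma_j=\gamma_j^\omega(m,L;N)$ be as in Definition~\ref{def:symbol}. The following hold for $j=1,\dots,ns$.
\begin{enumerate}
\item[(a)] If the cover has overlap $m-1$, $N\ge n-m$ and $L\ge n+N$, then $\lambda_j\ge\omega^4\gamma_j/25$.
\item[(b)] If every subdomain has at most $m-N$ points and $L\le n-N$, then $\lambda_j\le\nu\,\omega^{-4}\gamma_j$.
\end{enumerate}
In particular, \eqref{eq:intro} holds.
\end{theorem}

\begin{proof}
(a) Let $y$ be a vector on $[0,n)$, and put $\eta=\max_{0\le t\le n-m}\|y\|_{[t,t+m)}$. By the overlap assumption,
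\begin{equation}\label{eq:eta}
\eta^2\le\sum_i\|y\|_{J_i}^2 .
\end{equation}
We construct a sum of damped modes, depending linearly on $y$, which differs from $y$ by at most $3\eta$ in the global norm.

\emph{Step 1: extension.} Let $g=E_{[0,m)}y$ and $g'=E_{[n-m,n)}y$. Define $\tilde y$ to be $g$ on $(-\infty,0)$, $y$ on $[0,n)$, and $g'$ on $[n,\infty)$. Then $\tilde y=g$ on $(-\infty,m)$ and $\tilde y=g'$ on $[n-m,\infty)$. Every interval with $m$ points lies in one of these two half-lines or in $[0,n)$. By Lemma~\ref{lem:ext}, $\|\tilde y\|_{[t,t+m)}\le\eta$ for all $t\in\Z$. Hence $w=\tilde y-g'$ satisfies
\begin{equation}\label{eq:w}
w=0\ \text{on }[n-m,\infty),\qquad w=g-g'\ \text{on }(-\infty,m),\qquad \|w\|_{[t,t+m)}\le2\eta\quad(t\in\Z).
\end{equation}
In particular, $w$ is a bounded sequence.

\emph{Step 2: Floquet periodization.} Put
\[
Y_t=\sum_{k\in\Z}\omega^kw_{t-kN}.
\]
The series converges by \eqref{eq:w}, and $Y_{t+N}=\omega Y_t$. Let $c=c(y)$ be the coefficients of $Y$ given by Lemma~\ref{lem:pars}.

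If $t\ge0$, the terms with $k<0$ vanish, because $t-kN\ge N\ge n-m$. If $t<n$ and $k\ge1$, then $t-kN<m$. Thus
\[
Y_t-y_t=-g'_t+\sum_{k\ge1}\omega^k(g-g')_{t-kN}\qquad(0\le t<n).
\]
By Lemma~\ref{lem:ext}, both $g$ and $g'$ have norm at most $\eta$ on \emph{every} finite interval. Since $\sum_{k\ge1}\omega^k\le1$, we obtain
\begin{equation}\label{eq:close}
\|Y-y\|_{[0,n)}\le3\eta .
\end{equation}

\emph{Step 3: Parseval's identity at two lengths.} For $t\ge0$, \eqref{eq:w} gives $\|Y\|_{[t,t+m)}\le2\eta\sum_{k\ge0}\omega^k\le4\eta$. So \eqref{eq:pars} with $S=[0,N)$ yields
\[
q_m(c)\le16\,\omega^{-2}\eta^2 .
\]
For $-N<t\le0$, the interval $[t,t+L)$ contains $[0,n)$. So \eqref{eq:pars} with these values of $t$ yields
\[
q_L(c)\ge\omega^2\,\|Y\|_{[0,n)}^2 .
\]

\emph{Step 4: min--max.} The inequality $\gamma_jq_L(c)\le q_m(c)$ holds on a subspace of codimension at most $j-1$; for $j>Ns$ take $c=0$. As $y\mapsto c(y)$ is linear, it holds for all $y$ in a subspace of codimension at most $j-1$. For these $y$, \eqref{eq:close} and Step~3 give
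\[
\|y\|_{[0,n)}\le3\eta+4\,\omega^{-2}\gamma_j^{-1/2}\eta\le5\,\omega^{-2}\gamma_j^{-1/2}\eta .
\]
The claim follows from \eqref{eq:eta} and \eqref{eq:ray}.

(b) For $j>Ns$ use $\lambda_j\le\nu$. Otherwise, let $c$ range over a space of dimension $j$ on which $q_m\le\gamma_jq_L$, and put $Y_t=\sum_zz^tc_z$. Since $N\le n$, the restrictions of these sequences to $[0,n)$ form a space of dimension $j$.

For $0\le t<N$ we have $[t,t+L)\subset[0,n)$, so $q_L(c)\le\omega^{-2}\|Y\|_{[0,n)}^2$. If $J_i$ starts at $a\ge0$, then $J_i\subset[t,t+m)$ and $\omega^{-2t/N}\ge\omega^2$ for $a-N<t\le a$. Thus $\|Y\|_{J_i}^2\le\omega^{-2}q_m(c)$. The quotient \eqref{eq:ray} is therefore at most $\nu\omega^{-4}\gamma_j$ on this space.
\end{proof}

The two sides of \eqref{eq:intro} involve different lengths. For a fixed overlapping decomposition, both can be reduced to the outlier symbol. For $0<\eps\le1$ define
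\[
\cN_n(\eps)=\#\{j:\lambda_j(n)<\eps\},\qquad \cM_l(\eps)=\#\{j:\gamma_j(2l,4l;l)<\eps\}.
\]

\begin{theorem}\label{thm:count}
For every fixed overlapping decomposition there are constants $C$ and $n_*$, depending only on the decomposition, with the following property. For every $s$, every admissible $f$, all $n\ge n_*$ and all $0<\eps\le1$,
\[
\cN_n(\eps^C/C)\le C\max_{n/C\le l\le Cn}\cM_l(\eps),\qquad
\cM_n(\eps^C/C)\le C\max_{n/C\le l\le Cn}\cN_l(\eps).
\]
\end{theorem}

\begin{proof}
Given an interval with $h\ge18$ points, put $l=\lceil h/3\rceil$, so that $2l\le h\le3l$. Cover it by its first and its last $\lceil h/2\rceil+l$ points. Each part has between $h/2$ and $0.9h$ points, and the two parts share at least $2l$ points. Theorem~\ref{thm:main}(a) applies with $(m,L;N)=(2l,4l;l)$ and $\omega=1/2$. It shows that this cover has at most $\cM_l(\eps)$ eigenvalues smaller than $\eps/400$.

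Choose $k$ with $0.9^k\le\delta$. For $n\ge\max(n_0,18\cdot2^k)$, split $[0,n)$ in this way for $k$ generations. By \eqref{eq:geo}, each of the $2^k$ final intervals $J$ lies in a subdomain of $\cJ_n$, so $\sum_J\|y\|_J^2\le2^k\sum_i\|y\|_{J_i}^2$. Lemma~\ref{lem:split} gives
\[
\cN_n\bigl((\eps/800)^k\bigr)\le2^k\max_{2^{-k}n/3\le l\le n}\cM_l(\eps).
\]

For the second inequality, choose instead $k$ with $(1-\delta)^k\le1/5$, and let $5\delta^kn\ge n_0$. Split $[0,5n)$ for $k$ generations, covering each interval of length $l$ by a translate of $\cJ_l$. The final cover has $\nu^k$ subdomains of at most $n$ points. Theorem~\ref{thm:main}(b) applies to it with $(m,L;N)=(2n,4n;n)$. Together with Lemma~\ref{lem:split}, this gives
\[
\cM_n\bigl(\eps^k/(16\nu^k)\bigr)\le\nu^k\max_{5\delta^kn\le l\le5n}\cN_l(\eps).\qedhere
\]
\end{proof}

The damping $\omega$ in Theorem~\ref{thm:main}(a) is a free parameter. A single small eigenvalue therefore produces a poorly detected mode on each of many circles. These modes in turn produce many small eigenvalues.

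\begin{theorem}\label{thm:group}
For every fixed overlapping decomposition there are constants $C$, $k$ and $n_*$, depending only on the decomposition, with the following property. For every $s$, every admissible $f$, all $n\ge n_*$ and all $1\le r\le n/C$, there is a size $l$ with $n/C\le l\le3n$ and
\[
\lambda_r(l)\le C^r\lambda_1(n)^{1/k}.
\]
\end{theorem}

\begin{proof}
Choose $k$ with $3(1-\delta)^k\le\delta$, and put $M=\nu^kr$, $m=\lfloor\delta n\rfloor$ and $\eps=\lambda_1(n)$. For $C$ and $n_*$ large enough, $M\le n$ and $\delta^kn\ge\max(n_0,r)$.

For $i=1,\dots,M$, apply Theorem~\ref{thm:main}(a) to $\cJ_n$ with $L=2n$, $N=n$, $\omega=2^{-i}$ and $j=1$. We obtain modes $x^{(i)}=(z_i^tv_i)_t$ such that
\begin{equation}\label{eq:bad}
z_i^n=2^{-i},\qquad \|x^{(i)}\|_{[0,2n)}=1,\qquad \|x^{(i)}\|_{[0,m)}\le5\cdot4^M\sqrt\eps .
\end{equation}

We first show that these modes are quantitatively independent. Let $b=\lfloor n/M\rfloor\ge n/(2M)$ and $\zeta_i=z_i^b$. Then $|\zeta_i|=2^{-ib/n}$ lies between $1/2$ and $1$. Comparing moduli gives
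\[
|\zeta_i-\zeta_{i'}|\ge\frac{\log2}{2}\cdot\frac{|i-i'|\,b}{n}\ge\frac{|i-i'|}{6M}.
\]
Hence the Lagrange polynomials $\prod_{i'\ne i}\frac{\zeta-\zeta_{i'}}{\zeta_i-\zeta_{i'}}=\sum_{h=0}^{M-1}\ell_{ih}\zeta^h$ satisfy
\[
\sum_h|\ell_{ih}|\le\frac{(12M)^{M-1}}{(i-1)!\,(M-i)!}\le\frac{(24M)^{M-1}}{(M-1)!}\le(24e)^M\le66^M .
\]
If $y=\sum_ia_ix^{(i)}$, then $a_ix_t^{(i)}=\sum_h\ell_{ih}\,y_{t+hb}$. Since $0\le hb\le n$, taking norms on $[0,2n)$ gives
\[
|a_i|\le66^M\|y\|_{[0,3n)}.
\]
So the restrictions of the $x^{(i)}$ to $[0,3n)$ span a space of dimension $M$. By \eqref{eq:mode} and \eqref{eq:bad}, every $y$ in this space satisfies
\begin{equation}\label{eq:hidden}
\|y\|_J\le5M\cdot264^M\sqrt\eps\,\|y\|_{[0,3n)}\qquad\text{for all intervals }J\subset[0,3n),\ |J|\le m.
\end{equation}

Now split $[0,3n)$ for $k$ generations by translates of the covers $\cJ_l$. The final intervals have at most $m$ points. By \eqref{eq:hidden}, the $M$-th eigenvalue of the final cover is at most $25\nu^kM^2\,264^{2M}\eps$. Let $\tau$ be the minimum of $\lambda_r(l)$ over the lengths $l$ that were split; these lie between $3\delta^kn$ and $3n$. By Lemma~\ref{lem:split}, the final cover has at most $\nu^k(r-1)<M$ eigenvalues smaller than $\tau^k$. Therefore $\tau^k\le25\nu^kM^2\,264^{2M}\eps$. Since $M=\nu^kr$, the claim follows.
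\end{proof}

We can now characterize optimality.

\begin{theorem}\label{thm:crit}
Let $f$ be admissible and consider a fixed overlapping decomposition. The following are equivalent.
\begin{enumerate}
\item[(i)] The additive method is optimal: $\inf_n\lambda_1(n)>0$.
\item[(ii)] The multiplicative method is optimal: $\sup_n\|T_{\mathrm{BMS},n}\|_{A_n}<1$.
\item[(iii)] For some $\eps>0$, the number of eigenvalues of $P_n^{-1}A_n$ smaller than $\eps$ is bounded in $n$.
\item[(iv)] The samples of the outlier symbol stay away from zero: $\inf_l\gamma_1(2l,4l;l)>0$.
\item[(v)] There is $\Delta\ge1$ such that $K_{2n}(z)\le\Delta K_n(z)$ for all $n\ge1$ and $|z|\le1$.
\end{enumerate}
In particular, optimality does not depend on the decomposition. If $\nu=2$, the conditions are also equivalent to $\limsup_n\rho(T_{\star,n})<1$, for either $\star\in\{\mathrm{BRAS},\mathrm{BRMS}\}$. Under (v), every cover of $[0,n)$ with overlap $o\ge0$ and any number of subdomains satisfies
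\begin{equation}\label{eq:poly}
\lambda_1\ge\frac1{400}\Bigl(\frac{o+1}{4n}\Bigr)^{\log_2\Delta}.
\end{equation}
\end{theorem}

\begin{proof}
All eigenvalues and samples are positive, so finitely many sizes can be ignored in (i) and (iv). Lemma~\ref{lem:rates} gives (i)$\Leftrightarrow$(ii) and the statement for $\nu=2$. Theorem~\ref{thm:count} gives (i)$\Leftrightarrow$(iv). Clearly (i) implies (iii). If (iii) holds with the bound $r-1$, Theorem~\ref{thm:group} gives $\eps\le C^r\lambda_1(n)^{1/k}$ for large $n$, which is (i).

Assume (i), and put $\eps=\inf_n\lambda_1(n)$. Choose $k$ with $(1-\delta)^k\le1/2$. For large $n$, split $[0,2n)$ for $k$ generations by translates of the covers $\cJ_l$. The final intervals have at most $n$ points. Lemma~\ref{lem:split} with $r=0$, tested on the modes \eqref{eq:mode}, gives $\eps^kK_{2n}(z)\le\nu^kK_n(z)$ for $|z|\le1$. For the finitely many remaining $n$, use the continuity of $K_{2n}$ and $K_n\ge f_0^{-1}$. This proves (v).

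Assume (v). By iteration and monotonicity, $K_{2n}\le\Delta^{\lceil\log_2(2n/(o+1))\rceil}K_{o+1}$ on the disk. Theorem~\ref{thm:main}(a) with $(m,L;N)=(o+1,2n;n)$ and $\omega=1/2$ gives \eqref{eq:poly}. Taking $o+1=\lfloor\delta n\rfloor$ proves (i).
\end{proof}

\begin{remark}[\textbf{Coarse spaces}]\label{rem:coarse}
Add to the method the $A_n$-orthogonal projection $\Pi_0$ onto a coarse space of dimension $r$. By interlacing, the smallest eigenvalue of $\sum_{i=0}^\nu\Pi_i$ is at most $\lambda_{r+1}$. The proof of \eqref{eq:ms} applies to any family of orthogonal projections. Hence, if (v) fails, no choice of coarse spaces of bounded dimension makes the additive or the multiplicative method optimal.

Conversely, the proof of Theorem~\ref{thm:main}(a), with $\omega=1/2$, supplies one coarse vector for each sample $\gamma<\eps\le1$. If $K_m(z)v=\gamma K_L(z)v$, take the vector representing the linear functional $y\mapsto v^*K_L(z)c_z(y)$. For $u'=(I-\Pi_0)u$, all these functionals vanish at $A_nu'$. In the energy norm this gives
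\[
\frac{\eps}{400}\|u'\|^2\le\sum_{i=1}^\nu\|\Pi_iu'\|^2\le2\sum_{i=1}^\nu\|\Pi_iu\|^2+2\nu\|\Pi_0u\|^2 .
\]
So the spectrum of $\sum_{i=0}^\nu\Pi_i$ lies between $\eps/(400(2\nu+1))$ and $\nu+1$. Selecting coarse vectors by a spectral threshold is the idea of \cite{GenEO}. Here, once the kernels are known, the eigenproblems have size $s\times s$.
\end{remark}

\begin{remark}[\textbf{Variable coefficients}]\label{rem:var}
Suppose that $c_1D_n^*A_nD_n\le B_n\le c_2D_n^*A_nD_n$, where $c_1>0$ and $D_n$ is invertible and block diagonal with $s\times s$ blocks. The scaling by $D_n$ does not change the eigenvalues of a cover. The inequalities pass to principal submatrices, so they change \eqref{eq:ray} by a factor of at most $c_2/c_1$. Theorems~\ref{thm:main}--\ref{thm:crit} thus hold for the Schwarz methods built from $B_n$, with the kernels of $f$ and with constants that also depend on $c_2/c_1$.
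\end{remark}

We end this section with the multilevel case. Let $f$ be an integrable $s\times s$ function of $d$ variables such that $T_{\mathbf n}(f)$ is HPD for all $\mathbf n=(n_1,\dots,n_d)$. Use a fixed overlapping decomposition in each direction, and let $\lambda_j(\mathbf n)$ be the additive Schwarz eigenvalues for the resulting $\nu^d$ boxes. Fix a direction $k$ and the sizes $\mathbf n'$ in the other directions. Up to a permutation, the matrices $T_{\mathbf n}(f)$ then form a one-level block Toeplitz sequence in $n_k$, with an admissible symbol. Let $\gamma^{(k)}(l,\mathbf n')$ be the smallest sample of its outlier symbol at scale $l$.

\begin{corollary}\label{cor:multi}
In this setting the following are equivalent, where each lower limit is taken as all sizes tend to infinity independently.
\begin{enumerate}
\item[(i)] $\liminf\lambda_1(\mathbf n)>0$.
\item[(ii)] $\liminf\lambda_r(\mathbf n)>0$ for some $r$.
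\item[(iii)] $\liminf\gamma^{(k)}(l,\mathbf n')>0$ for $k=1,\dots,d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The constants of Theorems~\ref{thm:count} and~\ref{thm:group} are independent of the block size, hence of $\mathbf n'$. Clearly (i) implies (ii).

Consider the $\nu$ slabs obtained by splitting only in direction $k$. Formula \eqref{eq:dual} also defines norms on boxes, monotone under inclusion. So the numerator of \eqref{eq:ray} for the boxes is at most $\nu^{d-1}$ times that for the slabs. Under (ii), the $r$-th eigenvalue for the slabs is therefore uniformly positive for large sizes. By Theorem~\ref{thm:group} so is the first, and Theorem~\ref{thm:count} gives (iii).

Under (iii), Theorem~\ref{thm:count} gives $c>0$ such that splitting any box with sufficiently long sides into slabs, in any direction, has smallest eigenvalue at least $c$. Splitting in the $d$ directions one after another gives $\lambda_1(\mathbf n)\ge c^d$ for large sizes.
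\end{proof}

\section{Explicit criteria and examples}\label{sec:ex}

We call $f$ \emph{optimal} if it satisfies the conditions of Theorem~\ref{thm:crit} or, for $d>1$, those of Corollary~\ref{cor:multi}. Scalar symbols are extended periodically. A locally integrable periodic function $w\ge0$ is \emph{doubling} with constant $D$ if $\int_{2I}w\le D\int_Iw$ for every bounded real interval $I$. Here $2I$ is the concentric interval of twice the length.

\subsection{Positive results}

Put $w_h(\theta)=h\int_{\theta-1/h}^{\theta+1/h}w$. We use the following theorem of Mastroianni and Totik \cite{MT} (see also \cite{Erdelyi}). If $w$ is doubling, every trigonometric polynomial $p$ of degree at most $h$ satisfies
\begin{equation}\label{eq:MT}
C^{-1}\int_{-\pi}^{\pi}|p|^2w\le\int_{-\pi}^{\pi}|p|^2w_h\le C\int_{-\pi}^{\pi}|p|^2w,
\end{equation}
with $C$ depending only on $D$. The next lemma is a form of their estimate for Christoffel functions.

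\begin{lemma}\label{lem:doub}
Let $D\ge2$, $l\ge1$ and $|z|=2^{-1/l}$. There is a scalar polynomial $\phi$ with $\deg\phi<l$ and $\phi(z)=1$ such that
\[
|p(z)|\,\|\phi\|_w\le C\|p\|_w
\]
for all scalar polynomials $p$ with $\deg p<5l$ and all $w$ that are doubling with constant $D$. The constant $C$ depends only on $D$.
\end{lemma}

\begin{proof}
We may assume $w\ne0$. Let $\varphi=\arg z$, $W=w_{5l}$ and $a=\log_2D$. For $|\theta-\varphi|\le\pi$ put $\xi(\theta)=1+l|\theta-\varphi|$. Iterating the doubling condition gives $C^{-1}\xi^{-a}\le W(\theta)/W(\varphi)\le C\xi^{a}$. Fix an integer $b\ge a/2+1$, put $h=\lceil l/b\rceil$, and define
\[
\phi(\zeta)=\Bigl(\sum_{j=0}^{h-1}\bar z^{\,j}\zeta^j\Big/\sum_{j=0}^{h-1}|z|^{2j}\Bigr)^{b}.
\]
Then $\deg\phi<l$ and $\phi(z)=1$. The denominator is at least $h/4$, and summing the geometric series gives $|\phi(e^{\ii\theta})|\le C\xi(\theta)^{-b}$. By \eqref{eq:MT}, $\|\phi\|_w^2\le CW(\varphi)/l$. The polynomial $p\phi$ has degree less than $6l$, so the Cauchy--Schwarz inequality for its coefficients gives
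\[
|p(z)|^2=|(p\phi)(z)|^2\le\frac{6l}{2\pi}\int_{-\pi}^\pi|p\phi|^2\le\frac{Cl}{W(\varphi)}\int_{-\pi}^\pi|p|^2W\le\frac{C'l}{W(\varphi)}\|p\|_w^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pos}
The following symbols are optimal.
\begin{enumerate}
\item[(a)] Every nonzero integrable scalar $f\ge0$ of $d\ge1$ variables that is doubling in each variable, with one constant $D$, for almost every value of the other variables.
\item[(b)] Every positive semidefinite $s\times s$ trigonometric polynomial $f$ of one variable with $\det f\not\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:CD}, it suffices to prove the following for large $l$. Given $z$ with $|z|=2^{-1/l}$ and $p$ with $\deg p<4l$, there is $\tilde p$ with $\deg\tilde p<2l$, $\tilde p(z)=p(z)$ and $\|\tilde p\|_f\le C\|p\|_f$. Indeed, all samples of $\sigma_l$ are then at least $C^{-2}$.

(a) In the first direction, say, $p$ is a polynomial $p(\zeta,\zeta')$ in $d$ variables. Put $\tilde p(\zeta,\zeta')=\phi(\zeta)p(z,\zeta')$. Apply Lemma~\ref{lem:doub} for almost every $\zeta'$ on the torus and integrate. The constant does not depend on the degrees in $\zeta'$.

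(b) By the matrix Fej\'er--Riesz theorem \cite{DR}, $f=Q^*Q$ on the unit circle for a square matrix polynomial $Q$. Its Smith form \cite{GLR} is $Q=U\operatorname{diag}(q_1,\dots,q_s)V$, where $U^{\pm1}$ and $V^{\pm1}$ are matrix polynomials and the $q_i$ are nonzero scalar polynomials. So $\|p\|_f^2$ is comparable to $\sum_i\|(Vp)_i\|_{|q_i|^2}^2$, and the weights $|q_i(e^{\ii\theta})|^2$ are doubling. For $l\ge\max(\deg V,\deg V^{-1})$, take $\tilde p(\zeta)=\phi(\zeta)V(\zeta)^{-1}V(z)p(z)$ and apply Lemma~\ref{lem:doub} to each component of $Vp$.
\end{proof}

\subsection{Piecewise monotone symbols}

For the scalar symbols most often met in practice, the doubling condition is also necessary.

\begin{theorem}\label{thm:neg}
Let $f$ be a bounded admissible scalar function of one variable. Assume that $[-\pi,\pi]$ is the union of finitely many intervals in whose interiors $f$ is monotone. Then $f$ is optimal if and only if it is doubling.
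\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:pos}(a). Assume condition (v) of Theorem~\ref{thm:crit}. By \eqref{eq:CD}, this condition is preserved, with a possibly different $\Delta$, if $f$ is translated or replaced by a comparable function. In integrals, polynomials are evaluated at $e^{\ii\theta}$.

\emph{Step 1: the zeros are isolated.} Iterating (v) gives, with $a=\log_2\Delta$,
\begin{equation}\label{eq:growth}
|p(\zeta)|^2\le Cn^a\|p\|_f^2\qquad(|\zeta|=1,\ \deg p<n).
\end{equation}
Let $\psi_n(\zeta)=((1+\zeta)/2)^n$. If $f$ vanished near $0$, then $\|\psi_n\|_f$ would be exponentially small while $\psi_n(1)=1$, contrary to \eqref{eq:growth}. By translation, $f$ vanishes on no interval. By monotonicity, it is locally bounded away from zero except at finitely many points.

Move one of these points to $0$ and set $f(0)=0$. On a side where the limit of $f$ is positive, replace $f$ locally by a positive constant. We may then assume that $f(t)$ and $f(-t)$ are positive and nondecreasing for $0<t\le\tau$, for some $\tau<\pi$.

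\emph{Step 2: extremal polynomials are localized.} Put $B=\pi\sqrt{2\Delta}$. For every $\varphi$ and every $n\ge B$, there is $p$ with $\deg p<n$ and
\begin{equation}\label{eq:loc}
\int_{-\pi}^\pi|p|^2f=1,\qquad \int_{|\theta-\varphi|\le B/n}|p|^2f\ge\frac1{2\Delta}.
\end{equation}
Indeed, let $p$ maximize $|p(e^{\ii\varphi})|$ under this normalization. Let $\phi(\zeta)=\frac1n\sum_{j<n}e^{-\ii j\varphi}\zeta^j$. Then $p\phi$ has degree less than $2n$ and the same value as $p$ at $e^{\ii\varphi}$. By (v) and \eqref{eq:CD}, $\int_{-\pi}^{\pi}|p\phi|^2f\ge1/\Delta$. Now $|\phi|\le1$ on the circle, and $|\phi|^2\le\pi^2/B^2=1/(2\Delta)$ for $B/n\le|\theta-\varphi|\le\pi$. This gives \eqref{eq:loc}.

\emph{Step 3: growth near a zero.} We claim that for some $C$ and all small $t>0$,
\begin{equation}\label{eq:ptdoub}
\max\{f(2t),f(-2t)\}\le C\min\{f(t),f(-t)\}.
\end{equation}
Suppose not, and put $h=\min\{f(t),f(-t)\}$. Along a sequence $t\to0$ we have, say, $h/f(2t)\to0$; the other sign is treated in the same way. Since $f$ is bounded, $h\to0$. The set $I=\{\theta:|\theta|\le\tau,\ f(\theta)\le h\}$ is an interval containing $0$. Its length $\ell$ satisfies $\ell\ge t$ and $\ell\to0$.

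Take $p$ from \eqref{eq:loc}, with $n=\lceil2B/\ell\rceil$ and $\varphi$ the midpoint of $I$. Put $g=\sqrt h\,p\,\psi_n$. Since $n\ell^2\to0$, eventually $|\psi_n|^2\ge1/2$ on $I$. Therefore
\[
\int_I|g|^2\ge\frac1{4\Delta},\qquad
\int_{[-\tau,\tau]\setminus I}|g|^2\le1,\qquad
\int_{2\ell}^{3\ell}|g|^2\le\frac h{f(2t)}\to0 .
\]
By \eqref{eq:growth}, $|g|^2\le Chn^a\cos^{2n}(\tau/2)\to0$ for $\tau\le|\theta|\le\pi$. Normalize $g$ so that $\int_{-\pi}^\pi|g|^2=1$, and define the entire function $G(x)=\sqrt\ell\,g(e^{\ii\ell x})$. Eventually
\[
\int_{-1}^1|G|^2\ge\frac1{1+8\Delta},\qquad\text{while}\qquad\int_2^3|G|^2\to0 .
\]
Since $\deg g<2n$, we have $|G(x)|\le\sqrt{n\ell}\,e^{2n\ell|x|}$ on $\C$, and $n\ell$ is bounded. By Montel's theorem, a subsequence converges locally uniformly to an entire function. This limit vanishes on $[2,3]$ but not identically, which is impossible. So \eqref{eq:ptdoub} holds.

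\emph{Step 4: conclusion.} By \eqref{eq:ptdoub}, near $0$ the function $f(\theta)$ is comparable to $F(|\theta|)$, where $F$ is nondecreasing and $F(2t)\le CF(t)$. For an interval $I$ near $0$, let $t_I=\sup_I|\theta|$. On at least a quarter of $I$ we have $|\theta|\ge t_I/2$, so $\int_If$ is comparable to $|I|F(t_I)$. Since $t_{2I}\le2t_I$, the doubling inequality holds for such intervals. The same argument applies at each of the exceptional points. For intervals away from these points, and for intervals longer than a fixed length, $\int_If$ is comparable to $|I|$. Hence $f$ is doubling.
\end{proof}

\subsection{Examples}

\begin{example}[Full Toeplitz matrices]
The weights $|\theta|^\alpha$, $\alpha>-1$, are doubling, hence optimal. This includes $T_n(|\theta|)$, the first test problem of \cite{partI}. For the fixed algebraic overlaps used in the experiments there, \eqref{eq:poly} bounds $1/\lambda_1$ by a power of $n/(o+1)$. In $d$ variables, Theorem~\ref{thm:pos}(a) covers $|\boldsymbol\theta|^\alpha$ and $\sum_k|\theta_k|^{\alpha_k}$ with positive exponents.
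\end{example}

\begin{example}[Finite element methods]
Consider linear elements on a uniform mesh for $-(au')'$ with Dirichlet conditions, where $0<c_1\le a\le c_2$. The scaled stiffness matrix lies between $c_1T_n(2-2\cos\theta)$ and $c_2T_n(2-2\cos\theta)$. Remark~\ref{rem:var} recovers the classical optimality of the methods for this second test problem of \cite{partI}. Theorem~\ref{thm:pos}(b) gives the same conclusion for every one-level banded block symbol $f\ge0$ with $\det f\not\equiv0$, whatever the number and the order of its zeros.
\end{example}

\begin{example}[Clustering without optimality]
Consider
\[
f(\theta)=\begin{cases}\theta,&0\le\theta\le\pi,\\ |\theta|\log(2\pi/|\theta|),&-\pi\le\theta<0,\end{cases}
\qquad\text{or}\qquad f(\theta)=e^{-1/|\theta|}.
\]
Both symbols are positive almost everywhere. By \cite{partI,partII}, the preconditioned sequences have the same GLT symbols as for $f=|\theta|$. Both are also bounded and piecewise monotone, and neither is doubling, as the intervals $I=[0,t]$ show when $t\to0$. By Theorems~\ref{thm:neg} and~\ref{thm:crit}, for every fixed overlapping decomposition and every $r$,
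\[
\liminf_{n\to\infty}\lambda_r(n)=0 .
\]
Neither a larger relative overlap nor a coarse space of bounded dimension removes these outliers.
\end{example}

\section{Conclusions}\label{sec:end}

For HPD block Toeplitz sequences and fixed overlapping decompositions, the GLT symbol describes the bulk of the additive Schwarz spectrum. The symbol $K_{4n}^{-1}K_{2n}$ describes the eigenvalues near zero, in the sense of Theorem~\ref{thm:count}. The additive and multiplicative methods are optimal exactly when $K_{2n}\le\Delta K_n$ on the unit disk, and otherwise they have unboundedly many small outliers. For bounded piecewise monotone scalar symbols, this is the doubling condition.

The bounds \eqref{eq:intro} hold for any overlap and any number of subdomains, but their two sides need not be of the same order, and we have not determined the sharp dependence on these parameters. Our results concern eigenvalues and stationary convergence rates; they do not give lower bounds for Krylov iteration counts. The restricted methods with more than two subdomains, non-Hermitian symbols, and GLT sequences beyond those of Remark~\ref{rem:var} remain to be studied.

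\end{document}
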